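# Feature-Based Dynamic Programming When the Right Features Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration with a look-up table in feature space has error at most $\epsilon/(1-\beta)$, where $\beta$ is the discount factor and $\epsilon$ is the largest variation of the optimal cost-to-go within a cell. We show that the table does not have to be known. Given a library of $L$ features, one algorithm attains this bound for the best table with at most $m$ entries, in time polynomial in $m$, $L$, the number of actions and the horizon. The same run competes with every binary decision tree of depth $\log_2 m$ and adapts to every translation-invariant metric. No structure is required of the costs or the transitions. The algorithm must be able to produce a state with any prescribed feature vector, and we show that this requirement cannot be dropped. We prove convergence with probability one and give a lower bound for each invariant metric. A counter-example shows that selecting the best-fitting table at each iteration can fail.

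**Keywords:** Dynamic programming, feature selection, state aggregation, decision trees, positive definite functions, reinforcement learning.

## 1. Introduction

When a stochastic control problem has too many states to enumerate, the usual remedy is to summarize each state by a few features and to compute a cost-to-go estimate that depends only on them. Tsitsiklis and Van Roy (1996), extending work of Whitt (1978), gave this practice a rigorous basis. If the optimal cost-to-go varies by at most $\epsilon$ among states with the same features, their look-up table algorithm converges to within $\epsilon/(1-\beta)$ of it. The features need not predict costs, transitions, or the values of other policies.

This theorem leaves the choice of features to the designer. A table grows exponentially with the number of features, so only a few can be used. The conclusion of that paper raises two difficulties. A much better set of features may have been overlooked, and the analysis does not cover more flexible, nonlinear architectures. The two are related, since an architecture that chooses its own features is nonlinear.

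Trying every choice is too expensive. A library of $L$ binary features offers $\binom{L}{k}$ tables with $2^k$ entries, and far more decision trees of depth $k$. Choosing features from the data is delicate for another reason. Dynamic programming supplies no samples of the optimal cost-to-go. It supplies backups of an incorrect estimate, and these may depend mostly on the wrong features. The fit must control the error at every state, and it must not magnify that error by a factor of $1/\beta$ or more.

We show that, for look-up tables, ignorance of the right features costs only a polynomial factor in computation and nothing in the error bound. Our algorithm receives the library and a budget $m$. In time polynomial in $m$ and $L$, it matches the guarantee of the best table with at most $m$ entries, with the same constant. We know of no earlier polynomial-time method for general discounted problems with this guarantee, even when the optimal cost-to-go is exactly a function of $\log_2 L$ out of $L$ binary state variables.

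The algorithm never selects a table. At each state it returns a value that lies within the range of the backups over every candidate cell containing that state. Such a value can be obtained from a convex program over positive definite functions. The program has exponentially many variables, but a short list of Fourier coefficients determines its value accurately enough at all states at once.

Sections 2 and 3 describe the problem and the competing representations, and Section 4 gives the counter-example. Section 5 presents the algorithm and the main theorem. Sections 6 and 7 treat decision trees and unknown metrics. The proofs are in the appendices.

## 2. Markov Decision Problems

Let $S$ be a finite state space. At state $i$ there is a set $U(i)$ of at most $A$ actions. Action $u$ incurs a cost $c_{iu}$, with $|c_{iu}|\le c_{\max}$, and leads to state $j$ with probability $p_{ij}(u)$. We allow $\sum_jp_{ij}(u)<1$, in which case the process terminates with the remaining probability. Fix $\beta\in(0,1)$ and write $V_{\max}=c_{\max}/(1-\beta)$.

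The dynamic programming operator is
$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_jp_{ij}(u)V_j\Big).$$
It is a contraction with coefficient $\beta$ in the maximum norm $\|\cdot\|$. Its fixed point is the optimal cost-to-go vector $V^*$, and $\|V^*\|\le V_{\max}$. If $\pi_V$ is a greedy policy for $V$, its cost-to-go satisfies the standard bound
$$\|V^{\pi_V}-V^*\|\le\frac{2\beta}{1-\beta}\|V-V^*\|\tag{1}$$
(see Tsitsiklis and Van Roy, 1996, Appendix C).

A *backup* at $i$ is an evaluation of $T_i(V)$. It can be performed exactly when the successors of $i$ can be listed. Otherwise it can be estimated with a *simulator*, which takes $(i,u)$ and returns the cost and a random successor. Running times count simulator calls, evaluations of the maps $F$ and $\sigma$ below, and elementary operations on real numbers, including sines and cosines.

## 3. Features and Neighborhoods

We are given features $f_1,\dots,f_L$, where $f_l$ takes values in $\mathbb Z_{q_l}$ and $2\le q_l\le q$. The feature vector $F(i)=(f_1(i),\dots,f_L(i))$ lies in the group
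$$G=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_L}.$$
The library may be large, so $G$ cannot be enumerated.

**Assumption 1.** *A procedure $\sigma:G\to S$ is available such that $F(\sigma(x))=x$ for all $x\in G$.*

Thus every feature vector occurs, and we can produce a state that has it. The basic case is a state space that is a product of $L$ state variables, with the variables themselves as the library. Then $S=G$, and $F$ and $\sigma$ are the identity.

**Look-Up Tables**

A set $I\subseteq\{1,\dots,L\}$ defines a table with $\prod_{l\in I}q_l$ entries. The cell containing $x$ is $x+N_I$, where
$$N_I=\{z\in G:z_l=0\text{ for all }l\in I\}.$$
This is a subgroup whose index is the size of the table. Our algorithm handles a much larger family of cells, which we now define.

**Neighborhoods**

Let $\mu$ be the uniform distribution on $G$. Expectations over elements of $G$ are taken under $\mu$ unless stated otherwise. For $a\in G$, put
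$$\chi_a(z)=\exp\Big(2\pi\sqrt{-1}\sum_la_lz_l/q_l\Big),\qquad \hat g(a)=E_z\big[g(z)\overline{\chi_a(z)}\big].$$
For $m\ge1$, let
$$\Delta_m=\Big\{v\in\mathbb R^G:\ v\ge0,\ \sum_av_a=1,\ v_0\ge\frac1m\Big\},\qquad \rho_v=\sum_av_a\chi_a .$$
For $v\in\Delta_m$, the function $\rho_v$ is positive definite, has mean at least $1/m$, and satisfies $|\rho_v|\le\rho_v(0)=1$. It can be viewed as a localized basis function of unspecified shape.

We call $N\subseteq G$ an *$m$-neighborhood* if some $\rho_v$ with $v\in\Delta_m$ vanishes outside $N$. Lemma 1 in Appendix A shows that
$$B-B\ \text{ is an $m$-neighborhood whenever }\ \mu(B)\ge1/m.\tag{2}$$
In particular, every subgroup of index at most $m$ is an $m$-neighborhood, including $G$ itself.

Our measure of approximation error is
$$\epsilon_m=\max_{i\in S}\ \min_N\ \max\big\{|V^*_j-V^*_i|:F(j)\in F(i)+N\big\},\tag{3}$$
where $N$ ranges over the $m$-neighborhoods. Each state may use a different neighborhood. If some table with at most $m$ entries has cells on which $V^*$ varies by at most $\epsilon$, then $\epsilon_m\le\epsilon$. The algorithm is given neither $\epsilon_m$ nor the neighborhoods that attain it.

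## 4. Selecting the Best Table: A Counter-Example

A natural method is to replace $T(V)$, at each iteration, by the closest table of the permitted size. Suppose that $V^*$ is itself such a table and that distance is measured in the maximum norm. The triangle inequality then bounds the new error by $2\beta\|V-V^*\|$, which gives convergence for $\beta<1/2$. The method can fail for every $\beta>1/2$.

Let $S=\{-1,1\}^2$, with one action per state. State $(x_1,x_2)$ incurs the cost $x_1+\beta x_2$ and moves to $(-x_2,x_2)$. Substitution shows that $V^*=x_1$. We allow a table on either one of the two variables, so $V^*$ can be represented exactly.

If $V=wx_2$, then
$$T(V)=x_1+\beta(1+w)x_2 .$$
When $\beta>1/2$ and $w\ge1$, the coefficient of $x_2$ exceeds one. The closest table is then $\beta(1+w)x_2$, in both the Euclidean norm and the maximum norm. Starting from $w=1$, the iteration keeps the wrong feature forever and converges to $\frac{\beta}{1-\beta}x_2$. Its error is $1/(1-\beta)$, although $\|V^*\|=1$.

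Every state was used here, and every selection was optimal. A faster search for the best-fitting table would therefore not solve our problem.

## 5. Value Iteration with Unknown Features

### 5.1. The Fitting Operator

Given data $y:G\to\mathbb R$, we seek a function $h$ such that
$$\min_{z\in x+N}y(z)\ \le\ h(x)\ \le\ \max_{z\in x+N}y(z)\qquad\text{for every $x$ and every $m$-neighborhood $N$.}\tag{4}$$
The choice $h=y$ satisfies (4). The difficulty is to find a solution that has a short description, can be evaluated quickly, and is built from few values of $y$. A fixed weighted average will not do. Its weights would have to lie in all the sets $x+N$, and for $m\ge q$ these have only $x$ in common.

We use an average with respect to a non-additive set function. For $D\subseteq G$, define
$$J_x(D)=\min_{v\in\Delta_m}E_z\big[1_D(x+z)\,|\rho_v(z)|^2\big].\tag{5}$$
This is the smallest overlap between $D$ and a basis function centered at $x$. It is zero if $D$ misses some set $x+N$. Lemma 2 shows that it is at least $m^{-3}$ if $D$ contains such a set. Let
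$$\phi(s)=\min\{1,\max\{0,3m^3s-1\}\},$$
and define
$$(\Pi y)(x)=b+\int_b^\infty\phi\big(J_x(\{y>\theta\})\big)\,d\theta,\tag{6}$$
where $b$ is any number with $b\le\min y$. This is a Choquet integral. The operator $\Pi$ is nonexpansive in the maximum norm, and $\Pi y$ satisfies (4).

For $V\in\mathbb R^S$, write $y^V(x)=T_{\sigma(x)}(V)$ and set
$$\bar T_i(V)=(\Pi y^V)(F(i)).$$
Our algorithm is a sampled version of the iteration $V\leftarrow\bar T(V)$.

### 5.2. Algorithmic Model

The fit takes an accuracy $\kappa\in(0,1]$ and a failure probability $\delta$. Set $\tau=\kappa/(33m^3)$.

1. Evaluate $y$ at $R=\lceil(3/\tau)\ln(6/(\tau\delta))\rceil$ independent uniform points. Sort the values as $\theta_1\le\dots\le\theta_R$.
2. For each $r$, estimate the large Fourier coefficients of the indicator of $D_r=\{y>\theta_r\}$, using Lemma 4. This gives a list $\tilde g_r$ with at most $4/\tau^2$ entries.
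3. Store $W=(\theta_r,\tilde g_r)_{r\le R}$.

To evaluate the represented function at $x$, compute from $\tilde g_r$ an estimate $\tilde J_r(x)$ of $J_x(D_r)$, using the deterministic procedure of Lemma 5. Return
$$h_W(x)=\theta_1+\sum_{r=1}^{R-1}(\theta_{r+1}-\theta_r)\,\phi\big(\tilde J_r(x)\big).\tag{7}$$
Evaluation uses only $W$ and makes no further reference to $y$.

Value iteration starts from $V(0)=0$. Iteration $t$ applies the fit to $y^{V(t)}$, with parameters $\kappa_t,\delta_t$ and fresh randomness. If the result is $W$, then
$$V_i(t+1)=h_W(F(i)).$$
Only $W$ is stored, and backups are performed only at the points that the fit requests.

Each iteration also has a simulation tolerance $\xi_t$. If $\xi_t=0$, backups are exact. Otherwise, the expectation for each action is replaced by an average of
$$\big\lceil2V_{\max}^2\,\xi_t^{-2}\ln(2An_t/\delta_t)\big\rceil$$
simulated outcomes, where $n_t$ bounds the number of points requested by the fit. A point requested twice in one iteration receives the same estimate.

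### 5.3. Convergence Theorem

**Theorem 1.** *Let Assumption 1 hold and let $m\ge1$.*

*(a) The operator $\bar T$ is a maximum norm contraction with coefficient $\beta$. If $\kappa_t\to0$, $\xi_t\to0$ and $\sum_t\delta_t<\infty$, then $V(t)$ converges with probability one to the fixed point $\bar V$ of $\bar T$.*

*(b)*
$$\|\bar V-V^*\|\le\frac{\epsilon_m}{1-\beta}.$$

*(c)*
$$\|V^{\pi_{\bar V}}-V^*\|\le\frac{2\beta\epsilon_m}{(1-\beta)^2}.$$

*(d) Let $0<\eta\le V_{\max}$ and $0<\delta<1$. Run $t_0=\lceil\ln(2V_{\max}/\eta)/(1-\beta)\rceil$ iterations with $\kappa_t=1$, $\xi_t=(1-\beta)\eta/2$ and $\delta_t=\delta/(2t_0)$. With probability at least $1-\delta$,*
$$\|V(t_0)-V^*\|\le\frac{\epsilon_m}{1-\beta}+\eta .$$
*The running time, and the time to evaluate $V(t_0)$ at any state, are polynomial in*
$$m,\quad L,\quad q,\quad A,\quad \frac1{1-\beta},\quad \frac{V_{\max}}\eta,\quad \log\frac1\delta .$$
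*The same error bound holds with exact backups. The time is then polynomial in $\log(V_{\max}/\eta)$ and the number of successors of a state, in place of $V_{\max}/\eta$.*

Parts (b) and (c) are the bounds in Theorem 1 of Tsitsiklis and Van Roy (1996), with the error of the given table replaced by $\epsilon_m$. Part (d) shows that this accuracy is reached in polynomial time. The error analysis uses only the contraction property of $T$, so it also applies to discounted zero-sum games and robust control problems whose backups can be computed.

The polynomial has high degree. With $\kappa_t=1$, an iteration uses $O\big(m^{12}L\log(m|G|/\delta_t)\big)$ backups. The theorem establishes tractability, and we make no claim that this implementation is practical.

### 5.4. Role of the Assumptions

Assumption 1 cannot be dropped, even with unlimited computation. Let the states be the words of length at most $k$ over an alphabet of size $2^k$. An action appends a letter at no cost. Words of length $k$ terminate, at cost $-1$ for one hidden word and at cost zero for the others.

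Use the binary features "the length is at least $s$" and "there is an $s$th letter and it equals $a$." There are $k(2^k+1)$ of them. The optimal cost-to-go is $-\beta^{k-s}$ on the prefix of length $s$ of the hidden word, and zero elsewhere. It is therefore a table on $2k$ features, with $4^k$ entries. Yet Lemma 6 shows that error below $1/2$ requires the inspection of $2^{k^2}/3$ states. This is superpolynomial in the sizes of the table, the library and the action set.

The size of the cells also cannot be replaced by their number. On $\{0,1\}^L$, let every state terminate, at cost $-1$ for one hidden state and at cost zero otherwise. Then $V^*$ is a decision tree with $L+1$ leaves, but the same lemma gives a lower bound of $2^L/3$.

### 5.5. Related Work

The use of nonexpansive fits goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Zanette et al. (2019) and Shariff and Szepesvári (2020) developed related guarantees for a given linear architecture with given representative states. Without such states, the planner of Weisz et al. (2021) uses polynomially many queries for a fixed number of actions. Weisz, Szepesvári and György (2022) proved exponential lower bounds, in finite-horizon problems, when the number of actions grows. Sparse sampling needs no features, but its cost is exponential in the horizon (Kearns, Mansour and Ng, 2002).

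Many methods adapt the representation as they run. Examples are those of Bertsekas and Castañon (1989), Chapman and Kaelbling (1991), Munos and Moore (2002), Ernst, Geurts and Wehenkel (2005), and Fathi and Lee (2026). We are not aware of a polynomial-time guarantee for them relative to the best partition for $V^*$.

Three results are closest in purpose to ours. Xie and Jiang (2021) assume only that the optimal action-value function belongs to a given class, together with a coverage condition on the data. They compare candidates in pairs on common refinements of their partitions, which requires enumerating the class. Overlaps between candidate cells are central to our argument too. Efroni et al. (2022) obtain polynomial sample complexity when the dynamics factor into a small unknown controlled part and an exogenous part. Golowich, Moitra and Rohatgi (2024) give a polynomial-time algorithm for sparse linear MDPs. For block MDPs decoded by a tree of depth $k$, its running time is $L^{O(k)}$.

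The last two works learn from trajectories, which is a weaker form of access than ours. They also require the unknown features to describe the transitions and rewards, whereas (3) concerns $V^*$ alone.

Several of our tools are classical. The Fourier search is due to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Gopalan, Kalai and Klivans (2008) combined it with convex optimization over Fourier coefficients to learn decision trees agnostically, with a guarantee on average error. The replacement of sets by positive definite functions follows Delsarte (1973), and our neighborhoods are the sets with a large Turán constant (Kolountzakis and Révész, 2006). The integral is that of Choquet (1954). The optimization method is that of Frank and Wolfe (1956), with inexact steps as in Jaggi (2013). Our contribution is the operator (5)–(6), the proof that (4) can be met by an efficiently computable compact representation, and the consequences for dynamic programming.

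## 6. Example: Decision Trees

Suppose that the features are binary. Consider a decision tree of depth $k$ such that $V^*$ varies by at most $\epsilon$ within each leaf. The leaf containing $x$ is $x+N_I$, where $I$ is the set of features tested on the path of $x$. Hence $\epsilon_m\le\epsilon$ for $m=2^k$.

Such a tree may test $2^k-1$ distinct features, so even a table on just the relevant features can be doubly exponential in $k$. Theorem 1 takes time polynomial in $2^k$.

The tests need not belong to the library. If each is an arbitrary function of at most $s$ library features, then fixing at most $sk$ features fixes the path, and $m=2^{sk}$ suffices. If each is a parity of any number of features, then the leaves are cosets of subgroups of index at most $2^k$, and $m=2^k$ suffices.

For ordinary trees, the amount of simulation can be made nearly independent of the size of the library. Let $\epsilon^{(k)}$ be defined as in (3), with $N$ restricted to the sets $N_I$ with $|I|\le k$.

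**Theorem 2.** *Let Assumption 1 hold with binary features, and let $m=2^k$ with $k\ge1$. A variant of the algorithm satisfies Theorem 1(d), with $\epsilon^{(k)}$ in place of $\epsilon_m$. Its number of simulator calls is polynomial in*
$$2^k,\quad\log L,\quad A,\quad\frac1{1-\beta},\quad\frac{V_{\max}}\eta,\quad\log\frac1\delta .$$

## 7. Example: Unknown Metrics

Grids and localized basis functions rely on a metric in which nearby states have similar costs-to-go. Complexity results for such methods ordinarily take the metric as given (Chow and Tsitsiklis, 1989; Belomestny, 2026). Theorem 1 removes this need for translation-invariant metrics.

Let $S=G$, and let $d$ be a pseudometric with $d(x+z,x'+z)=d(x,x')$. Call a problem *$d$-Lipschitz* if $|V^*_x-V^*_{x'}|\le d(x,x')$ for all $x,x'$. Let $P_d(r)$ be the largest number of points at pairwise distances greater than $r$. For the lower bound, an algorithm that *inspects* a state is told all costs and transition probabilities at that state.

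**Theorem 3.** *Let $d$ be any translation-invariant pseudometric and let $r>0$.*

*(a) If $m\ge P_d(r)$, then on every $d$-Lipschitz problem the algorithm of Theorem 1(d) has error at most $\frac{2r}{1-\beta}+\eta$ with probability at least $1-\delta$. It is not given $d$.*

*(b) Suppose that an algorithm, which may depend on $d$, has maximum norm error below $\frac{\beta r}{4(1-\beta)}$ with probability at least $2/3$ on every $d$-Lipschitz problem with at most $P_d(r)+1$ actions. Then it inspects at least $P_d(r)/3$ states in the worst case.*

Thus, for $\beta\ge1/2$ and an unrestricted number of actions, one algorithm is near-optimal for every invariant metric. It loses a constant factor in accuracy, and its cost is polynomial in the optimal number of inspected states and the other parameters of Theorem 1.

As an illustration, suppose that
$$V^*_x=\psi\big(\chi_{a^1}(x),\dots,\chi_{a^k}(x)\big),$$
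where the frequencies $a^1,\dots,a^k$ and the function $\psi$ are unknown. This describes a network with $k$ periodic units in its first layer, followed by layers of any depth. Assume that $\psi$ is $\Lambda$-Lipschitz with respect to the largest change in a phase, with phases measured in $\mathbb R/\mathbb Z$. Take $d$ to be $\Lambda$ times that largest change. Cutting each circle into arcs of length at most $r/\Lambda$ gives $P_d(r)\le\lceil\Lambda/r\rceil^k$. For fixed $k$, the problem is solved in polynomial time, although every unit may depend on all $L$ variables.

## 8. Conclusion

The classical guarantee for feature-based look-up tables can be attained in polynomial time without knowing which features to use. It is enough that a suitable table, shallow tree or invariant metric exists, and that states with prescribed feature vectors can be generated. The resulting architecture is nonlinear, yet the associated value iteration converges and keeps the classical error bound.

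Two questions remain. One is the best exponent of $m$, since our upper bound is far from the linear lower bound. The other is how much dependence among the features can be allowed. Section 5.4 rules out arbitrary dependence, but conditions weaker than Assumption 1 may suffice.

## Appendix A. Properties of the Fitting Operator

**Lemma 1.** *If $\mu(B)\ge1/m$, then $B-B$ is an $m$-neighborhood.*

*Proof.* Let $\rho(z)=E_x[1_B(x)1_B(x-z)]/\mu(B)$. This function vanishes outside $B-B$. Its Fourier coefficients are $v_a=|\widehat{1_B}(a)|^2/\mu(B)\ge0$. They sum to one by Parseval's identity, and $v_0=\mu(B)\ge1/m$. ∎

**Lemma 2.** *Let $x\in G$ and let $N$ be an $m$-neighborhood.*

*(a) $J_x(D)$ is nondecreasing in $D$, and $|J_x(D)-J_x(D')|\le\mu(D\triangle D')$.*

*(b) If $D\cap(x+N)=\emptyset$, then $J_x(D)=0$.*

*(c) If $D\supseteq x+N$, then $J_x(D)\ge m^{-3}$.*

*Proof.* Part (a) follows from $0\le|\rho_v|^2\le1$. Choose $w\in\Delta_m$ such that $\rho_w$ vanishes outside $N$. Taking $v=w$ in (5) proves (b).

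In case (c), we have $1_D(x+z)\ge|\rho_w(z)|$ for every $z$. For any $v\in\Delta_m$, orthogonality of the characters gives
$$E_z\big[1_D(x+z)|\rho_v(z)|^2\big]\ \ge\ \Big|E_z\big[\rho_w(z)\rho_v(z)\overline{\rho_v(z)}\big]\Big|\ =\ \sum_{a,b}w_av_bv_{a+b}.$$
All terms are nonnegative, and the term with $a=b=0$ is at least $m^{-3}$. ∎

**Lemma 3.** *The operator $\Pi$ is well defined, $\Pi y$ satisfies (4), and $\|\Pi y-\Pi y'\|\le\|y-y'\|$.*

*Proof.* Fix $x$ and $N$. The integrand in (6) lies in $[0,1]$. By Lemma 2, it equals one for $\theta<\min_{x+N}y$ and zero for $\theta\ge\max_{x+N}y$. Hence (6) is finite, does not depend on $b$, and satisfies (4).

By Lemma 2(a), $y\le y'$ implies $\Pi y\le\Pi y'$. A change of variable gives $\Pi(y+c)=\Pi y+c$ for every constant $c$. Therefore $\Pi y\le\Pi y'+\|y-y'\|$, and the same holds with $y$ and $y'$ exchanged. ∎

## Appendix B. Computing the Fit

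### B.1. Finding Large Fourier Coefficients

The next lemma is the Goldreich–Levin and Kushilevitz–Mansour procedure. We include a proof for the form used here.

**Lemma 4.** *Let $g_1,\dots,g_R:G\to[0,1]$, let $0<\tau\le1$, and put $n_0=\lceil32\tau^{-4}\ln(16R|G|/\delta)\rceil$. From the values of these functions at $(2L+1)n_0$ common random points, one can compute functions $\tilde g_r:G\to\mathbb C$, each with at most $4/\tau^2$ nonzero values, such that*
$$\max_{r,a}|\tilde g_r(a)-\hat g_r(a)|\le\tau$$
*with probability at least $1-\delta/2$. The time is polynomial in $R$, $L$, $q$ and $n_0$.*

*Proof.* Fix one of the functions, $g$. The *weight* of a prefix $\alpha=(a_1,\dots,a_l)$ is the sum of $|\hat g(a)|^2$ over all $a$ that extend $\alpha$. Let $u,u'$ be uniform in the first $l$ factors of $G$ and let $z$ be uniform in the others, all independent. Parseval's identity, applied to $z\mapsto E_u[g(u,z)\overline{\chi_\alpha(u)}]$, shows that the weight equals
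$$E\big[g(u,z)\,g(u',z)\,\mathrm{Re}\,\chi_\alpha(u'-u)\big].$$

Draw $n_0$ such triples for each $l$, and draw $n_0$ further uniform points of $G$. These define empirical estimates of all weights and all Fourier coefficients. There are at most $2|G|$ prefixes. By Hoeffding's inequality, the probability that, for some $r$, a weight is misestimated by more than $\tau^2/4$ or a coefficient by more than $\tau$ is at most
$$8R|G|e^{-n_0\tau^4/32}\le\delta/2 .$$
Suppose that this does not happen.

Starting from the empty prefix, examine the one-symbol extensions of the retained prefixes. Retain those whose estimated weight is at least $\tau^2/2$. Each has true weight at least $\tau^2/4$, and the weights at any level sum to at most one. So at most $4/\tau^2$ prefixes are retained per level. We enforce this limit in all cases, so that the time bound always holds.

If $|\hat g(a)|>\tau$, then every prefix of $a$ is retained. Let $\tilde g(a)$ be the empirical coefficient if $a$ is retained, and zero otherwise. Only the estimates met during the search have to be computed. ∎

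### B.2. Solving the Convex Program

**Lemma 5.** *Let $g=1_D$ and $0<\tau<1$. Suppose that $\tilde g$ has at most $4/\tau^2$ nonzero values and that $\max_a|\tilde g(a)-\hat g(a)|\le\tau$. Given $\tilde g$ and any $x\in G$, a deterministic procedure computes $\tilde J$ with $|\tilde J-J_x(D)|\le10\tau$, in time polynomial in $L$ and $1/\tau$.*

*Proof.* Define a matrix indexed by $G$:
$$M_{ab}=\mathrm{Re}\big[\chi_{b-a}(x)\,\hat g(b-a)\big].$$
It is symmetric, and its entries have magnitude at most one. For every real vector $v$,
$$Q(v):=v^\top Mv=E_z\big[g(x+z)|\rho_v(z)|^2\big]\ge0 .$$
Thus $Q$ is convex, and $J_x(D)=Q(v^*)$ for a minimizer $v^*$ over $\Delta_m$. Define $\tilde M$ in the same way from $\tilde g$. For $v\in\Delta_m$, every entry of $(M-\tilde M)v$ has magnitude at most $\tau$.

Let $e_a$ denote the unit vector at $a$. Start from $v=e_0$, and repeat the following step $n=\lceil\tau^{-1}\ln(1/\tau)\rceil$ times:
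$$a\in\arg\min_{a'}(\tilde Mv)_{a'},\qquad s=\tfrac1me_0+\big(1-\tfrac1m\big)e_a,\qquad v\leftarrow(1-\tau)v+\tau s .$$
The iterates stay in $\Delta_m$. The vector $s$ minimizes $s^\top\tilde Mv$ over $\Delta_m$, so $s^\top Mv\le v^{*\top}Mv+2\tau$. Also, $Q(s-v)\le\|s-v\|_1^2\le4$. Using convexity in the last line,
$$\begin{aligned}Q\big(v+\tau(s-v)\big)&=Q(v)+2\tau(s-v)^\top Mv+\tau^2Q(s-v)\\&\le Q(v)+2\tau(v^*-v)^\top Mv+8\tau^2\\&\le Q(v)-\tau\big(Q(v)-Q(v^*)\big)+8\tau^2 .\end{aligned}$$
The initial gap $Q(v)-Q(v^*)$ is at most one. The final gap is therefore at most $(1-\tau)^n+8\tau\le9\tau$. Return $\tilde J=v^\top\tilde Mv$, which is within $\tau$ of $Q(v)$.

It remains to bound the time. Each iterate has at most $n+1$ nonzero entries. The vector $\tilde Mv$ vanishes outside $\operatorname{supp}v-\operatorname{supp}\tilde g$, a set with at most $4(n+1)/\tau^2$ elements. To find its smallest entry, compute its entries on this set and compare them with zero at one index outside it. Such an index, if there is one, is found by listing elements of $G$ until one falls outside the set. ∎

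### B.3. Guarantee for the Fit

**Theorem 4.** *Fix any $y:G\to\mathbb R$. The fit of Section 5.2 evaluates $y$ at no more than $R+(2L+1)n_0$ points. Constructing $W$ and evaluating $h_W$ at a point take time polynomial in $m$, $L$, $q$, $1/\kappa$ and $\log(1/\delta)$. The function $h_W$ always takes values in $[\min y,\max y]$. With probability at least $1-\delta$, it satisfies (4) and*
$$\|h_W-\Pi y\|\le\kappa\,(\max y-\min y).\tag{8}$$

*Proof.* The resource bounds follow from Lemmas 4 and 5. The range statement holds because (7) lies in $[\theta_1,\theta_R]$.

We first show that, with probability at least $1-\delta/2$,
$$\mu(y\in\mathcal I)\le\tau\quad\text{for every interval $\mathcal I\subseteq\mathbb R$ that contains no $\theta_r$.}\tag{9}$$
The sampled values have the same distribution as the images of $R$ uniform points of $(0,1)$ under the quantile function of $y$. Cut $(0,1)$ into $\lceil2/\tau\rceil$ equal pieces. The probability that some piece receives no point is at most $(3/\tau)e^{-R\tau/3}\le\delta/2$. If $\mu(y\in\mathcal I)>\tau$, then the preimage of $\mathcal I$ under the quantile function is an interval longer than $\tau$, so it contains a piece. This proves (9).

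Condition on the thresholds and apply Lemma 4 to the indicators of $D_1,\dots,D_R$. With total probability at least $1-\delta$, both (9) and the conclusion of that lemma hold. On this event, Lemma 5 gives $|\tilde J_r(x)-J_x(D_r)|\le10\tau$ for all $r$ and all $x$.

Fix $x$. For $b\le\min y$, we can write $h_W(x)=b+\int_b^\infty\phi(s(\theta))\,d\theta$, where
$$s(\theta)=\begin{cases}J_x(G),&\theta<\theta_1,\\ \tilde J_r(x),&\theta_r\le\theta<\theta_{r+1},\\ 0,&\theta\ge\theta_R.\end{cases}$$
By (9), in these three cases the set $\{y>\theta\}$ differs from $G$, $D_r$ and $\emptyset$, respectively, by measure at most $\tau$. Lemma 2(a) then gives
$$\big|s(\theta)-J_x(\{y>\theta\})\big|\le11\tau=\frac{\kappa}{3m^3}\qquad\text{for all }\theta.\tag{10}$$
The function $\phi$ is $3m^3$-Lipschitz, and the integrands for $h_W$ and $\Pi y$ agree outside $[\min y,\max y]$. This proves (8).

Now let $N$ be any $m$-neighborhood. If $\theta<\min_{x+N}y$, then Lemma 2(c) and (10) give $s(\theta)\ge2/(3m^3)$, so $\phi(s(\theta))=1$. If $\theta\ge\max_{x+N}y$, then Lemma 2(b) and (10) give $s(\theta)\le1/(3m^3)$, so $\phi(s(\theta))=0$. Hence (4) holds exactly. ∎

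## Appendix C. Proof of Theorem 1

We begin with a bound for one step. Suppose that $\|y-y^V\|\le\xi$, that $h$ satisfies (4) for $y$, and that $V'_i=h(F(i))$. Fix $i$, and let $N$ attain the minimum in (3) for this state. For $x\in F(i)+N$, Assumption 1 and the identity $V^*=T(V^*)$ give
$$|y(x)-V^*_i|\le\xi+|T_{\sigma(x)}(V)-T_{\sigma(x)}(V^*)|+|V^*_{\sigma(x)}-V^*_i|\le\xi+\beta\|V-V^*\|+\epsilon_m .$$
By (4), $V'_i$ lies between two such values $y(x)$. Therefore
$$\|V'-V^*\|\le\beta\|V-V^*\|+\epsilon_m+\xi.\tag{11}$$

We next account for simulation. If $\|V(t)\|\le V_{\max}$, then every exact or simulated backup has magnitude at most $V_{\max}$. The range statement in Theorem 4 shows by induction that $\|V(t)\|\le V_{\max}$ for all $t$.

Condition on the history before iteration $t$. For the analysis, draw in advance an independent estimate $y'(x)$ of the backup at every $\sigma(x)$. Let $y(x)$ be the number closest to $y'(x)$ among those within $\xi_t$ of $y^{V(t)}(x)$. Then $\|y\|\le V_{\max}$. Also, $y$ is independent of the internal randomness of the fit, so Theorem 4 applies to it.

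By Hoeffding's inequality and a union bound over actions, each newly requested point has $y'(x)\ne y(x)$ with conditional probability at most $\delta_t/n_t$. The fits to $y'$ and $y$ therefore coincide with probability at least $1-\delta_t$. Thus, with conditional probability at least $1-2\delta_t$, the computed function satisfies (4) and (8) for $y$. Call such an iteration *successful*.

**(a)** By Lemma 3,
$$\|\bar T(V)-\bar T(V')\|\le\|y^V-y^{V'}\|\le\beta\|V-V'\|.$$
So $\bar T$ has a unique fixed point $\bar V$. At a successful iteration, (8) and Lemma 3 give
$$\|V(t+1)-\bar V\|\le\beta\|V(t)-\bar V\|+\xi_t+2\kappa_tV_{\max}.$$
By the Borel–Cantelli lemma, with probability one all but finitely many iterations are successful. The last two terms tend to zero, so $V(t)\to\bar V$.

**(b)** Apply (11) with $V=V'=\bar V$, $y=y^{\bar V}$, $h=\Pi y$ and $\xi=0$.

**(c)** Combine (b) with (1).

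**(d)** All $t_0$ iterations are successful with probability at least $1-\delta$. Iterating (11) then gives
$$\|V(t_0)-V^*\|\le\beta^{t_0}V_{\max}+\frac{\epsilon_m}{1-\beta}+\frac\eta2\le\frac{\epsilon_m}{1-\beta}+\eta .$$
Each iteration requests polynomially many backups. Each backup evaluates the preceding function $h_W$ at polynomially many states. By Theorem 4, each such evaluation takes polynomial time, and it does not refer to earlier iterations. This proves the time bound. With exact backups, $\eta$ enters only through $t_0$. ∎

## Appendix D. Proof of Theorem 2

Write $|a|$ for the number of nonzero entries of $a\in\mathbb Z_2^L$. Restrict $\Delta_m$ to vectors supported on $\{a:|a|\le k\}$. For $|I|\le k$, the indicator of $N_I$ is $\rho_v$, where $v$ is uniform on the vectors $a$ supported in $I$. This $v$ belongs to the restricted set. Lemmas 2 and 3 therefore remain valid for the neighborhoods $N_I$.

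In Lemma 5, restrict all indices to $|a|\le k$. That proof then needs $\tilde g$ to be accurate only for $|a|\le2k$. It suffices to obtain this accuracy from a number of evaluations that is polynomial in $k$, $1/\tau$, $\log L$ and $\log(1/\delta)$.

Let $p=1/(8k)$. Let $z$ be uniform, and let $\omega\in\mathbb Z_2^L$ be independent of $z$, with independent entries equal to one with probability $p$. For each indicator $g=1_{D_r}$, define
$$\gamma_l=E\big[g(z)\,g(z+\omega)\,(p-\omega_l)\big].$$
Since $E_z[g(z)g(z+\omega)]=\sum_a\hat g(a)^2\chi_a(\omega)$, we have
$$\gamma_l=2p(1-p)\sum_{a:\,a_l=1}(1-2p)^{|a|-1}\hat g(a)^2 .$$
Up to scaling, this is the standard noisy influence of coordinate $l$. The $\gamma_l$ are nonnegative. They sum to at most one, because $j(1-2p)^{j-1}\le1/(2p)$ for all $j\ge1$. If $|a|\le2k$, $a_l=1$ and $|\hat g(a)|>\tau$, then $(1-2p)^{|a|-1}\ge1/2$, and so $\gamma_l\ge\tau^2/(10k)$.

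By Hoeffding's inequality, $O\big(k^2\tau^{-4}\log(RL/\delta)\big)$ common pairs $(z,\omega)$ estimate every $\gamma_l$, for every $r$, to within $\tau^2/(40k)$, with probability at least $1-\delta/4$. Keep coordinate $l$ if its estimate is at least $\tau^2/(20k)$ for some $r$. On this event, at most $40kR/\tau^2$ coordinates are kept, and we enforce that limit in all cases. The kept coordinates include the support of every $a$ with $|a|\le2k$ whose coefficient exceeds $\tau$ in magnitude for some $r$.

Average each $g$ over the discarded coordinates. This preserves the coefficients supported on the kept coordinates. Apply Lemma 4 to the averaged functions, with $\delta/2$ in place of $\delta$. Whenever it requests a value, fill in the discarded coordinates independently at random and evaluate $g$. The estimators keep their expectations and ranges, so the proof of the lemma is unchanged. The number of evaluations is polynomial in $k$, $1/\tau$ and $\log(1/\delta)$.

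With probability at least $1-\delta/2$, the resulting lists are accurate to within $\tau$ for all $|a|\le2k$. The proofs of Theorems 4 and 1(d) now apply with the neighborhoods $N_I$. The number of simulator calls per backup depends on $L$ only through $\log n_t$, which gives the stated bound. ∎

## Appendix E. Proof of Theorem 3

**Lemma 6.** *Consider a reference problem with $V^*=0$ and $P$ alternative problems, each with $\|V^*\|\ge\lambda$. Suppose that the alternatives differ from the reference on pairwise disjoint sets of states. An algorithm with error below $\lambda/2$, with probability at least $2/3$ on each of these problems, inspects at least $P/3$ states in the worst case.*

*Proof.* Suppose that it always inspects at most $n$ states. On the reference problem, one of the $P$ sets is touched with probability at most $n/P$. With probability at least $2/3-n/P$, the algorithm avoids that set and returns a vector of norm below $\lambda/2$. On the corresponding alternative, the same random choices give the same output, and its error exceeds $\lambda/2$. Hence $2/3-n/P\le1/3$. ∎

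*Proof of Theorem 3.* **(a)** Let $B=\{z:d(0,z)\le r\}$. Let $Z$ be a set of $P_d(r)$ points at pairwise distances greater than $r$. By maximality, the translates $z+B$ with $z\in Z$ cover $G$, so $\mu(B)\ge1/m$. By Lemma 1, $B-B$ is an $m$-neighborhood. Its elements are within distance $2r$ of zero. Thus $\epsilon_m\le2r$, and Theorem 1(d) applies.

**(b)** Take $Z$ as above, and set
$$\lambda=\frac r{2\ln(1/\beta)}\ \ge\ \frac{\beta r}{2(1-\beta)}.$$
In the reference problem all costs are zero. Every state $x$ has a stopping action, which terminates the process. For each $u\in Z$ with $d(x,u)>r/2$, it also has an action that moves to $u$ with probability $\beta^{-1}e^{-d(x,u)/\lambda}$ and terminates otherwise. This probability is at most one, by the choice of $\lambda$.

For $z\in Z$, define
$$V^z_x=-\lambda e^{-d(x,z)/\lambda}.$$
This vector satisfies the Lipschitz condition for $d$ and has norm $\lambda$. The alternative indexed by $z$ changes the stopping cost to $V^z_x$ at the states with $d(x,z)\le r/2$. These sets of states are disjoint for different $z$.

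We check that $V^z$ solves Bellman's equation in this alternative. Stopping at $x$ costs at least $V^z_x$. By the triangle inequality, the action aimed at $u$ has value
$$e^{-d(x,u)/\lambda}\,V^z_u=-\lambda e^{-(d(x,u)+d(u,z))/\lambda}\ \ge\ V^z_x .$$
Equality is attained by stopping if $d(x,z)\le r/2$, and by $u=z$ otherwise. So $V^z$ is the optimal cost-to-go vector, and Lemma 6 completes the proof. ∎

## References

Belomestny, D. (2026). "The Cost of Solving a Discounted Bellman Equation at One State," arXiv:2612.24076.

Bertsekas, D. P. & Castañon, D. A. (1989). "Adaptive Aggregation Methods for Infinite Horizon Dynamic Programming," IEEE Transactions on Automatic Control, vol. 34, pp. 589–598.

Chapman, D. & Kaelbling, L. P. (1991). "Input Generalization in Delayed Reinforcement Learning: An Algorithm and Performance Comparisons," Proceedings of IJCAI.

Choquet, G. (1954). "Theory of Capacities," Annales de l'Institut Fourier, vol. 5, pp. 131–295.

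Chow, C.-S. & Tsitsiklis, J. N. (1989). "The Complexity of Dynamic Programming," Journal of Complexity, vol. 5, pp. 466–488.

Delsarte, P. (1973). "An Algebraic Approach to the Association Schemes of Coding Theory," Philips Research Reports Supplements, no. 10.

Efroni, Y., Foster, D. J., Misra, D., Krishnamurthy, A. & Langford, J. (2022). "Sample-Efficient Reinforcement Learning in the Presence of Exogenous Information," Proceedings of COLT; arXiv:2206.04282.

Ernst, D., Geurts, P. & Wehenkel, L. (2005). "Tree-Based Batch Mode Reinforcement Learning," Journal of Machine Learning Research, vol. 6, pp. 503–556.

Fathi, M. & Lee, C.-G. (2026). "Approximate Dynamic Programming with Basis Function Learning," arXiv:2611.24737.

Frank, M. & Wolfe, P. (1956). "An Algorithm for Quadratic Programming," Naval Research Logistics Quarterly, vol. 3, pp. 95–110.

Goldreich, O. & Levin, L. A. (1989). "A Hard-Core Predicate for All One-Way Functions," Proceedings of STOC.

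Golowich, N., Moitra, A. & Rohatgi, D. (2024). "Exploring and Learning in Sparse Linear MDPs without Computationally Intractable Oracles," Proceedings of STOC; arXiv:2309.09457.

Gopalan, P., Kalai, A. T. & Klivans, A. R. (2008). "Agnostically Learning Decision Trees," Proceedings of STOC.

Gordon, G. J. (1995). "Stable Function Approximation in Dynamic Programming," Proceedings of ICML.

Jaggi, M. (2013). "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization," Proceedings of ICML.

Kearns, M., Mansour, Y. & Ng, A. Y. (2002). "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," Machine Learning, vol. 49, pp. 193–208.

Kolountzakis, M. N. & Révész, Sz. Gy. (2006). "Turán's Extremal Problem for Positive Definite Functions on Groups," Journal of the London Mathematical Society, vol. 74, pp. 475–496.

Kushilevitz, E. & Mansour, Y. (1993). "Learning Decision Trees Using the Fourier Spectrum," SIAM Journal on Computing, vol. 22, pp. 1331–1348.

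Munos, R. & Moore, A. (2002). "Variable Resolution Discretization in Optimal Control," Machine Learning, vol. 49, pp. 291–323.

Shariff, R. & Szepesvári, Cs. (2020). "Efficient Planning in Large MDPs with Weak Linear Function Approximation," Proceedings of NeurIPS; arXiv:2007.06184.

Tsitsiklis, J. N. & Van Roy, B. (1996). "Feature-Based Methods for Large Scale Dynamic Programming," Machine Learning, vol. 22, pp. 59–94.

Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N. & Szepesvári, Cs. (2021). "On Query-Efficient Planning in MDPs under Linear Realizability of the Optimal State-Value Function," Proceedings of COLT; arXiv:2102.02049.

Weisz, G., Szepesvári, Cs. & György, A. (2022). "TensorPlan and the Few Actions Lower Bound for Planning in MDPs under Linear Realizability of Optimal Value Functions," Proceedings of ALT; arXiv:2110.02195.

Whitt, W. (1978). "Approximations of Dynamic Programs, I," Mathematics of Operations Research, vol. 3, pp. 231–243.

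Xie, T. & Jiang, N. (2021). "Batch Value-Function Approximation with Only Realizability," Proceedings of ICML.

Zanette, A., Lazaric, A., Kochenderfer, M. J. & Brunskill, E. (2019). "Limiting Extrapolation in Linear Approximate Value Iteration," Proceedings of NeurIPS.
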